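# Optimal rounding and tight capacity thresholds for the Multimode Set Covering Problem with bounded row size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the *Multi-Mode Set Covering Problem*, whose feasibility Colombo, Cordone and Lulli proved to be $\mathcal{NP}$-complete. We consider any class of instances described by finitely many modes, column types and row shapes, and allow the constraints on the columns to be relaxed in a prescribed way. Unless $\mathcal P=\mathcal{NP}$, the continuous relaxation determines whether a relaxed solution of a feasible instance can be found in polynomial time. It also gives the best approximation ratio, up to an arbitrarily small error. Only those fractional solutions matter in which every row has either slack or a fully selected column.

In particular, for $q$ modes, capacity $a<q$ and rows covered by at most $k\ge2$ columns, the smallest capacity that can be guaranteed on feasible instances is $\min\{q,ak-1\}$. When $q<ak$, the hardness persists even if all modes have the same rows. This proves the rainbow colouring conjecture of Brakensiek and Guruswami.

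## 1 Introduction

Given a binary matrix with a cost on each column, the *Set Covering Problem* (*SCP*) asks for the cheapest set of columns that covers every row. The *Multi-Mode Set Covering Problem* (*MM-SCP*) of Colombo, Cordone and Lulli [10] has one such matrix for each *mode* $m\in M$. The matrices share the column set $J$, and column $j$ can serve at most $b_j$ modes.

We identify a row with the nonempty set of columns that cover it, and denote by $\mathcal R_m$ the list of rows of mode $m$. With rational costs $c_{jm}\ge0$, the problem reads:

$$\min f(x)=\sum_{j\in J,\,m\in M}c_{jm}x_{jm}\tag{1a}$$

$$\sum_{j\in R}x_{jm}\ge1\qquad m\in M,\ R\in\mathcal R_m\tag{1b}$$

$$\sum_{m\in M}x_{jm}\le b_j\qquad j\in J\tag{1c}$$

$$x_{jm}\in\{0,1\}\qquad j\in J,\ m\in M\tag{1d}$$

In [10] all lists have the same length. This can be arranged by repeating rows, after giving each empty list a dummy row on new columns of zero cost.

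Theorem 1 of [10] states that feasibility is $\mathcal{NP}$-complete, even for two modes. We ask how far constraints (1c) must be relaxed before a solution can be found, and what that solution must cost.

We answer for more general constraints. Each column $j$ has two nonempty families $\mathcal A_j\subseteq\mathcal B_j$ of subsets of $M$, both closed under taking subsets. A binary vector satisfying (1b) is *feasible* if $\{m:x_{jm}=1\}\in\mathcal A_j$ for all $j$. It is *tolerable* if the same holds with $\mathcal B_j$. Cardinality constraints, knapsack constraints and conflicts between modes all have this form.

### Taxonomy

With one mode and no effective column constraint we have the *SCP*. For rows of size at most $k$, threshold rounding gives ratio $k$ [16]. This is optimal under the Unique Games Conjecture [17], a proof of which was recently announced [20]. Under the same conjecture, Kumar, Manokaran, Tulsiani and Vishnoi [18] showed that the integrality gap is the approximation threshold for a wide class of monotone problems. Their theorem is the model for our main result. Such reductions, however, repair the violated constraints of the game by selecting all the affected columns. With several modes, a capacity forbids this repair.

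With $q$ identical modes and unit capacities, feasibility is the *rainbow $q$-colourability* of a hypergraph. The result of Guruswami and Lee [14] implies that even capacity $q-1$ is hard to attain for rows of size $2q$. Austrin, Bhangale and Potukuchi [3] reached size $q+O(\sqrt q)$, with the weaker conclusion that 2-colouring is hard. Guruswami and Sandeep [15] reached size $q+1$ for rainbow colouring with about $q/2$ colours. Brakensiek and Guruswami [6] conjectured that 2-colouring is hard for size $q+1$, and derived a strong form of this from their V Label Cover conjecture [7]. Related thresholds are known for promise versions of satisfiability [4, 9].

Three identical modes, capacity 2 and rows of size 2 give graph 3-colouring. Fei, Minzer and Wang [12] proved that colouring such graphs with any fixed number of colours is hard. A preprint of OpenAI [19] proves the same for finding independent sets of fixed density. The first half of our reduction adapts the method of [19].

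### Applications

*Sensor Networks.* In the model of [10], the networks are modes and the sites are columns of unit capacity. Suppose that each network can reach each customer from at most $k\ge3$ sites, and that a plan without shared sites exists. By Corollary 1, a plan with at most $k-1$ networks per site can be computed. If there are at least $k-1$ networks, achieving $k-2$ is $\mathcal{NP}$-hard.

### Structure of the paper

Section 2 states the classification and derives the capacity threshold. Section 3 describes the reduction, and Section 4 the matching algorithm. Section 5 concludes.

## 2 Computational complexity and problem properties

Let $f^*(\mathcal I)$ and $f^\circ(\mathcal I)$ be the minimum costs of a feasible and of a tolerable solution of instance $\mathcal I$. Each is $\infty$ if there is no such solution.

A *fractional solution* is a rational vector $x$ satisfying (1b) in which each $x_j=(x_{jm})_{m\in M}$ is a convex combination of incidence vectors of members of $\mathcal A_j$. It is *strict* if each sum in (1b) either exceeds 1 or contains a term equal to 1.

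A *template* consists of:

- a finite set $M$ of modes;
- a finite set of column *types*, each with its families $\mathcal A\subseteq\mathcal B$ and its costs;
- for each mode, a finite set of *shapes*, which are finite multisets of types.

An instance of the template assigns a type to each column, so that the types in every row form a shape of its mode. The *strict gap* $\Gamma\in[0,\infty]$ is the infimum of all $\rho\ge0$ such that $f^\circ(\mathcal I)\le\rho f(x)$ for every instance $\mathcal I$ of the template and every strict fractional solution $x$ of $\mathcal I$.

**Theorem 1** *Fix a template, and consider only its instances.*

*(a) If some instance has a strict fractional solution but no tolerable solution, it is $\mathcal{NP}$-hard to distinguish feasible instances from instances with no tolerable solution.*

*(b) Otherwise, for every $\varepsilon>0$ there is a polynomial algorithm that finds a tolerable solution of every feasible instance. Its cost is at most $(1+\varepsilon)\Gamma f^*$ if $\Gamma<\infty$.*

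*(c) If $0\le\rho<\Gamma$, no polynomial algorithm finds a tolerable solution of cost at most $\rho f^*$ on every feasible instance, unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Part (b) is proved in Section 4. Fix an instance $\mathcal I$, a strict solution $x$ and $\delta\in(0,1)$. Theorem 2 in Section 3 maps each *SAT* formula to an instance $\mathcal L$ of the template and an integer $n$. If the formula is satisfiable, $f^*(\mathcal L)\le nf(x)$. Otherwise, $f^\circ(\mathcal L)\ge(1-\delta)nf^\circ(\mathcal I)$.

For (a), take $\mathcal I$ with $f^\circ(\mathcal I)=\infty$. For (c), choose $\mathcal I$, $x$ and $\delta$ with $(1-\delta)f^\circ(\mathcal I)>\rho f(x)$. ■

For cardinality constraints the classification becomes explicit.

**Corollary 1** *Fix $M$, integers $k_m\ge2$ and integers $1\le a\le b$. Consider the instances whose rows in mode $m$ have size at most $k_m$. Let feasible mean capacity $a$, and tolerable mean capacity $b$. If*

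$$\sum_{m\in M'}\frac1{k_m}<a\quad\text{for some set }M'\text{ of }b+1\text{ modes,}\tag{2}$$

*it is $\mathcal{NP}$-hard to distinguish feasible instances from those with no tolerable solution. Otherwise, on feasible instances, a tolerable solution of cost at most $(\max_mk_m)f^*$ can be found in polynomial time. No smaller constant ratio is possible, unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Assume (2). Take more than $\sum_mk_m$ columns. For $m\in M'$, let all $k_m$-subsets be rows and set $x_{jm}=1/k_m+\varepsilon$. Give the other modes no rows and value 0. For small rational $\varepsilon>0$ this is a strict fractional solution. A cover of mode $m\in M'$ omits fewer than $k_m$ columns, so some column must serve all of $M'$. Theorem 1(a) applies.

The same construction on a single mode $m$, with unit costs, has ratio $(|J|-k_m+1)/(|J|(1/k_m+\varepsilon))$. Hence $\Gamma\ge\max_mk_m$, and Theorem 1(c) gives the last claim.

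Now suppose that (2) fails. Lemma 4 in Section 4 provides a segment of fractional solutions of cost at most $f^*$, on which every constant coordinate is 0 or 1. Among $|J||M|+1$ equally spaced points of the segment, one has $x_{jm}\ne1/k_m$ for all $j,m$. Select the pairs with $x_{jm}>1/k_m$. This covers all rows at the stated cost. The modes selected for a column satisfy $\sum1/k_m<a$, so there are at most $b$ of them. ■

The hardness in Theorem 1 of [10] follows from the case $|M|=2$, $a=b=1$, $(k_1,k_2)=(2,3)$. If all $k_m$ equal $k$, condition (2) becomes $b<\min\{|M|,ak-1\}$.

**Remark 1** *Strictness cannot be dropped from Theorem 1(a), unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Take two modes and $a=b=1$, with the edges of a triangle as the rows of both modes. Setting all variables to $1/2$ gives a fractional solution, and there is no binary one. Yet Corollary 1 solves the case $k_1=k_2=2$ in polynomial time. ■

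## 3 Reductions for the Multimode Set Covering Problem

An *$n$-lift* of an instance has $n$ copies of each column, with the same families and costs. Each of its rows in mode $m$ consists of one copy of every column of some row in $\mathcal R_m$. A lift therefore belongs to the same template as the original instance.

**Theorem 2** *Fix an instance $\mathcal I$, a strict fractional solution $x$ and $\delta\in(0,1)$. There is a polynomial algorithm that maps each* SAT *formula to an $n$-lift $\mathcal L$ of $\mathcal I$, with $n$ depending on the formula, such that:*

- *if the formula is satisfiable, $f^*(\mathcal L)\le nf(x)$;*
- *otherwise, $f^\circ(\mathcal L)\ge(1-\delta)nf^\circ(\mathcal I)$.*

Each column of the lift combines a *point* with a *pattern*. A satisfying assignment places every point on a cycle (Section 3.1). The pattern converts this position into a set of modes (Section 3.2). Section 3.3 combines the two. Auxiliary symbols are local to each subsection.

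### 3.1 Points and rotations

**Proposition 1** *Fix an integer $Q\ge2$ and $\gamma\in(0,1)$. From a* SAT *formula one can compute in polynomial time a set $X$, maps $p\mapsto p+s$ on $X$ for $s\in\mathbb Z_Q$, a symmetric relation "near" on $X$, and a nonempty list of points of $X$ (with repetitions), such that:*

*(i) If the formula is satisfiable, there is a map $\varphi:X\to\mathbb Z_Q$ with $\varphi(p+s)=\varphi(p)+s$, whose values at near points differ by $0$ or $\pm1$.*

*(ii) Otherwise, for every $W\subseteq X$, at most a fraction $\gamma$ of the list entries are exceptional for $W$. Here $p$ is* exceptional *if $p\in W$ and, for some $s$, no point of $W$ is near $p+s$.*

The construction and the plan of its analysis are those of [19], which treats odd functions under the half turn. This includes the lists, their alignment and the geometrically distributed levels. The layers go back to [11]. We need all rotations and arbitrary sets $W$, so we give a complete proof. It uses two published results.

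*Label Cover* [1, 21]. For every $\sigma>0$ there are an alphabet $\Sigma$ and a polynomial reduction from *SAT* to bipartite multigraphs with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(y,z)$. A labelling of the vertices satisfies $e$ if $\pi_e$ sends the label of $y$ to that of $z$. For a satisfiable formula, some labelling satisfies all edges. Otherwise, none satisfies more than a fraction $\sigma$.

*Austin's theorem* [2, Theorem 1.1]. For every $\varepsilon>0$ there is an integer $D(\varepsilon)\ge1$ with the following property. In every dimension, each function on the unit cube that is 1-Lipschitz for the maximum norm is within $\varepsilon$ in $L^1$ of a function of at most $D(\varepsilon)$ coordinates.

Let $\mathbb T=\mathbb R/\mathbb Z$. Products carry the maximum distance and the uniform measure. For $h:\mathbb T^A\to\mathbb R$, let $\mathrm{Inf}_\alpha(h)=\mathbb E|h(\rho)-h(\rho')|$, where $\rho'$ is $\rho$ with coordinate $\alpha$ resampled. The triangle inequality gives

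$$|\mathrm{Inf}_\alpha(h)-\mathrm{Inf}_\alpha(h')|\le2\|h-h'\|_1.\tag{3}$$

**Lemma 1** *Let $h:\mathbb T^A\to\mathbb R$ be 1-Lipschitz, with $A$ finite. Then $\sum_\alpha\mathrm{Inf}_\alpha(h)\le1$. If $\eta>0$ and all influences are below $\tau=\eta/(2D(\eta/4))$, then $\|h-\mathbb Eh\|_1\le\eta$.*

**Proof.** We have $\mathrm{Inf}_\alpha(h)\le\mathbb E|\partial_\alpha h|$, and $\sum_\alpha|\partial_\alpha h|\le1$ almost everywhere. This proves the first claim.

Approximate $h$ within $\eta/4$ by a function of at most $D(\eta/4)$ coordinates. Resampling these one at a time changes $h$ by at most $\eta/2$ in expectation. Resampling all the others changes it by at most $2\cdot\eta/4$. Hence $\mathbb E|h(\rho)-h(\rho'')|\le\eta$ for independent $\rho,\rho''$. ■

The next lemma is a variant of the alignment lemma of [19]. A *frame* is a sequence of integers $0\le u_0<\beta_1<u_1<\dots<\beta_n<u_n\le r$.

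**Lemma 2** *For all $n,d\ge1$ and $\eta>0$ there are $r$ and a rational distribution on frames with the following property. Let $\Pi$ assign to each $S\subseteq\{0,\dots,r\}$ a set of at most $d$ elements of $\{0,\dots,r\}$. Then, with probability at least $1-\eta$,*

$$\Pi(S)\cap(u_{i-1},u_i]=\emptyset\quad\text{whenever }S\subseteq\{\beta_1,\dots,\beta_n\}\text{ and }\beta_i\notin S.\tag{4}$$

**Proof.** Finite zero-sum games with rational payoffs have rational optimal strategies. By the minimax theorem, it therefore suffices to find, for each random $\Pi$, one frame that fails (4) with probability at most $\eta$.

Let $g(S,u)=\mathbb E|\Pi(S)\cap[0,u]|\in[0,d]$ and $\kappa=\eta/(n2^n)$. Colour each set $U$ of at most $n$ integers with the sequence of values $\lfloor g(U\setminus\{u\},u)/\kappa\rfloor$, for $u\in U$ in increasing order. The number of colours is bounded independently of $r$. For large $r$, Ramsey's theorem gives $2n+1$ integers on which the colour of $U$ depends only on $|U|$. Take them as the frame.

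For $S$ and $i$ as in (4), the integers $u_{i-1}$ and $u_i$ have the same position relative to $S$. Thus

$$\mathbb E|\Pi(S)\cap(u_{i-1},u_i]|=g(S,u_i)-g(S,u_{i-1})<\kappa.$$

Sum over the at most $n2^n$ pairs $(S,i)$. ■

**Proof of Proposition 1.**

**Parameters** Choose the following constants in order.

1. Let $\eta=\gamma/(12Q^2)$, take $\tau$ from Lemma 1, and let $H=\lceil4/\tau\rceil$.
2. Take a rational $\lambda\in(0,\eta\tau/2]$. A *level* is a random $t\in\{0,\dots,H\}$ with probability proportional to $\lambda^t$.
3. Take $n$ so that $n$ independent levels include the value $H$ with probability at least $1-\eta$.
4. Let $d=H^nD(\eta\tau/n)$. Take $r$ and the frame distribution from Lemma 2.
5. Take a multiple $P$ of $Q$ with $P\ge2n/(\eta\tau)$.
6. Apply the Label Cover reduction with $\sigma=\eta/(4^{r+1}d^2)$, and let $A=\Sigma^r$.

**Construction** A *chain* is a sequence of $r$ edges $e_w=(y_w,z_w)$. Its *question* in layer $\ell\in\{0,\dots,r\}$ is
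$$v_\ell=(z_1,\dots,z_\ell,y_{\ell+1},\dots,y_r).$$
For $\ell\le\ell'$, let $\pi_{\ell\ell'}:A\to A$ apply $\pi_{e_w}$ to component $w$ for $\ell<w\le\ell'$, and fix the other components.

The set $X$ contains all pairs $(v,x)$, where $v$ is a question and $x\in\mathbb T^A$ has coordinates that are multiples of $1/(HP)$. The map $p\mapsto p+s$ adds $s/Q$ to every coordinate of $x$.

Join $(v,x)$ and $(v,x')$ by a link whose length is the distance between $x$ and $x'$. For every chain and layer, join $(v_\ell,x)$ and $(v_0,x\circ\pi_{0\ell})$ by a link of length zero. Two points are near if their shortest path distance is at most $1/Q$.

Draw independently a uniform chain, a frame, levels $t_1,\dots,t_n$ and uniform vectors $\theta_1,\dots,\theta_n\in[0,1)^A$. Set

$$x=\sum_{i=1}^n\frac{t_i}{H}\,\theta_i\circ\pi_{0\beta_i}\pmod1.\tag{5}$$

Let $\bar x$ be the same sum with the entries of each $\theta_i$ rounded down to multiples of $1/P$. It is within $n/P$ of $x$. The list is chosen so that a uniform entry has the law of $(v_0,\bar x)$. There are polynomially many chains, and the other discrete choices have fixed rational probabilities. Hence the whole construction is polynomial.

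**Satisfiable formulas** A labelling that satisfies all edges gives each question $v$ a label $\alpha(v)\in A$. Across any link, the value $x(\alpha(v))\in\mathbb T$ changes by at most the length of the link. Thus $\varphi(v,x)=\lfloor Qx(\alpha(v))\rfloor$ satisfies (i).

**Unsatisfiable formulas** Fix $W$. Let $F(p)$ be the minimum of 1 and the distance from $p$ to $W$. For each question $v$, extend $F(v,\cdot)$ to a 1-Lipschitz function $F_v$ on $\mathbb T^A$. Rounding to a nearest grid point and using a link of length zero gives

$$|F_{v_0}(x'\circ\pi_{0\ell})-F_{v_\ell}(x')|\le1/P\qquad x'\in\mathbb T^A.\tag{6}$$

For the random $x$ in (5), consider the 1-Lipschitz function

$$h(\rho)=F_{v_0}(x+\rho\circ\pi_{0r}),\qquad\rho\in\mathbb T^A.$$

Call $\alpha$ *heavy* if $\mathrm{Inf}_\alpha(h)\ge\tau$. We show that a heavy label exists with probability at most $8\eta$.

**Lists of labels** Let $S$ be a nonempty set of at most $n$ layers, with minimum $\ell_0$. For $t\in\{1,\dots,H\}^S$, define on $([0,1]^A)^S$ the function

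$$G_{S,t}(\theta)=F_{v_{\ell_0}}\Big(\sum_{\ell\in S}\frac{t_\ell}H\,\theta_\ell\circ\pi_{\ell_0\ell}\Big).$$

It is $n$-Lipschitz, so it is within $\eta\tau$ in $L^1$ of a function $g_{S,t}$ of at most $D(\eta\tau/n)$ coordinates $(\ell,\alpha)$. Choose this function and its coordinates by a fixed rule that depends only on $G_{S,t}$. Let $\Lambda(S)$ collect the labels $\pi_{\ell r}(\alpha)$, over the chosen coordinates and all $t$. Then $|\Lambda(S)|\le d$.

Call the chain *separated* if $\Lambda(S)\cap\Lambda(S')=\emptyset$ whenever $\max S<\min S'$. Fix such a pair, put $w=\min S'$, and condition on all edges except $e_w$. The functions $G_{S,t}$ depend on $e_w$ only through $y_w$, and the functions $G_{S',t'}$ only through $z_w$. The $w$-th components of the chosen labels $\alpha$ therefore give at most $d$ symbols for $y_w$ and at most $d$ for $z_w$.

If $\Lambda(S)$ meets $\Lambda(S')$, then $\pi_{e_w}$ maps a symbol of the first set to one of the second. Labelling each vertex with a random symbol from its set shows that this has probability at most $d^2\sigma$. By the union bound, the chain is separated with probability at least $1-\eta$.

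**Heavy labels are listed** Fix the chain, the frame and the levels, with some $t_i=H$. Let $S$ be the set of layers $\beta_{i'}$ of positive level, and index levels and vectors by their layers.

Let $\theta^\rho$ be obtained from $\theta$ by adding $\rho\circ\pi_{\beta_ir}$ to $\theta_i$ modulo 1. For each $\rho$, it is uniform. Since $t_i/H=1$, substituting it in (5) gives $x+\rho\circ\pi_{0r}$.

The function $h'(\rho)=g_{S,t}(\theta^\rho)$ depends only on the coordinates in $\Lambda(S)$. By (6),
$$\mathbb E_\theta\|h-h'\|_1\le\eta\tau+1/P\le2\eta\tau.$$
By (3), a heavy label outside $\Lambda(S)$ forces $\|h-h'\|_1\ge\tau/2$. This has probability at most $4\eta$.

**Anchoring the labels** For each label in some list, let $\ell(\alpha)=\max\{\min S:\alpha\in\Lambda(S)\}$. On a separated chain, $\alpha\in\Lambda(S)$ implies $\min S\le\ell(\alpha)\le\max S$.

Let $i(\alpha)$ be the index $i$ with $u_{i-1}<\ell(\alpha)\le u_i$, and set $i(\alpha)=1$ if this is undefined. It depends only on the chain and the frame. Apply Lemma 2 with $\Pi(S)=\ell(\Lambda(S))$, taken empty where $\Lambda$ is undefined. Suppose that the chain is separated and (4) holds. Then $\beta_{i(\alpha)}\in S$ whenever $S\subseteq\{\beta_1,\dots,\beta_n\}$ and $\alpha\in\Lambda(S)$.

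Separation, property (4) and the presence of level $H$ each fail with probability at most $\eta$. Hence, outside an event of probability $7\eta$, every heavy label has $t_{i(\alpha)}>0$.

**Lowering a level** Fix the chain, the frame, $\theta$ and $\alpha$. Suppose that $\alpha$ is heavy and $t_{i(\alpha)}>0$. Lowering this level by one moves $x$ by at most $1/H$. By (3), the influence of $\alpha$ remains at least $\tau/2$. The operation is injective on level vectors and divides their probability by $\lambda$. Summing over $\alpha$ and using Lemma 1,

$$\sum_\alpha\Pr_t[\alpha\text{ heavy},\ t_{i(\alpha)}>0]\le\lambda\,\mathbb E_t\big|\{\alpha:\mathrm{Inf}_\alpha(h)\ge\tau/2\}\big|\le\frac{2\lambda}\tau\le\eta.$$

So a heavy label exists with probability at most $8\eta$.

**Exceptional points** Fix $s$. If no label is heavy, Lemma 1 gives $\mathbb E_\rho|h(\rho+s/Q)-h(\rho)|\le2\eta$. Given a chain, a frame and levels that include $H$, the vector $x+\rho\circ\pi_{0r}$ has the same law as $x$. All the differences considered are at most 1, so

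$$\mathbb E|F_{v_0}(x+s/Q)-F_{v_0}(x)|\le\eta+8\eta+2\eta.$$

Replacing $x$ by $\bar x$ adds at most $2n/P\le\eta$. Thus a uniform list entry $p$ has $\mathbb E|F(p+s)-F(p)|\le12\eta$.

An exceptional entry has $F(p+s)-F(p)>1/Q$ for some $s$. By Markov's inequality and the union bound, the fraction of such entries is at most $12\eta Q^2=\gamma$. ■

### 3.2 Patterns

Under a cardinality constraint, the modes of a column can be laid around the cycle as consecutive arcs. A general family $\mathcal A_j$ need not allow this. We use random patterns instead, which must tolerate the error $\pm1$ in Proposition 1.

Let $K,N\ge3$ and $Q=NK$. Write $[u,v)$ for $\{u,\dots,v-1\}$ modulo $Q$. Given *cuts* $c_i\in\{0,\dots,K\}$ for $i\in\mathbb Z_N$, say that *site* $i$ owns the positions $[(i-1)K+c_{i-1},\,iK+c_i)$. These sets partition $\mathbb Z_Q$.

Let $\nu$ be a distribution on subsets of $M$. A random *$\nu$-pattern* $\psi:\mathbb Z_Q\to2^M$ has independent uniform cuts and an independent sample from $\nu$ at each site. Every position receives the sample of its owner, so each $\psi(z)$ has law $\nu$. Define

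$$U_m(\psi)=\{z:m\in\psi(z-1)\cap\psi(z)\cap\psi(z+1)\}.$$

**Lemma 3** *Fix a mode $m$ and $\delta\in(0,1)$. For $h=1,\dots,k$, let a sample from $\nu_h$ contain $m$ with probability $p_h$. Assume that $\sum_hp_h>1$ or that some $p_h=1$. Let $K$ be large enough, and $N$ large enough given $K$. If each $\mathcal F_h$ is a set of $\nu_h$-patterns of probability at least $\delta$, there are $\psi_h\in\mathcal F_h$ and $s_h\in\mathbb Z_Q$ with*

$$\bigcup_h\big(U_m(\psi_h)-s_h\big)=\mathbb Z_Q.\tag{7}$$

The proof uses the theorem of Bourgain, Kahn, Kalai, Katznelson and Linial [5]. For an event of probability $\phi$ in a product $\Omega^N$ of finite probability spaces, some coordinate is pivotal with probability at least $c\min\{\phi,1-\phi\}\ln N/N$. Here $c>0$ is absolute, and a coordinate is pivotal if the other coordinates leave membership in the event undetermined. We apply it as Friedgut and Kalai [13] do.

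**Proof.** If $p_h=1$, every $\nu_h$-pattern has $U_m=\mathbb Z_Q$. Otherwise, let
$$\theta_h=\frac{p_h}{\sum_ip_i},\qquad p'_h=p_h\Big(\frac{K-1}{K+1}\Big)^2.$$
Take $K$ so large that $p'_h>\theta_h$ whenever $p_h>0$.

**Independent states** In a *state vector* $\xi$, each site is either off, or on with two lengths $l_i,r_i\in\{0,\dots,K\}$. Let $V(\xi)$ be the union of:

- the sets $[iK-l_i,iK+r_i)$, for the sites $i$ that are on;
- the sets $[iK,(i+1)K)$, whenever both $i$ and $i+1$ are on.

Suppose that the sites are switched on independently. Independently of this, let the cuts be independent and uniform on $C$, where $C$ is $\{0,\dots,K\}$ or $\{1,\dots,K-1\}$. Put $r_i=c_i$ if $i$ is on and $i+1$ is off. Put $l_{i+1}=K-c_i$ if $i$ is off and $i+1$ is on. Draw all other lengths afresh from $C$.

Each cut is used at most once. So, given the switches, all lengths are independent and uniform on $C$. Moreover, $V(\xi)$ is exactly the set owned by the sites that are on, as one checks in each interval $[iK,(i+1)K)$.

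Let $\mu_p$ be the product law in which each site is on with probability $p$ and has lengths uniform on $\{1,\dots,K-1\}$. Let $\mathcal G_h$ be the event that no translate of $V(\xi)$ lies in any $U_m(\psi)$ with $\psi\in\mathcal F_h$. Write $\phi_h(p)=\mu_p(\mathcal G_h)$.

**Removing the boundaries** Draw a $\nu_h$-pattern $\psi$, and switch on the sites whose sample contains $m$. The construction above gives $\xi$ with $V(\xi)=\{z:m\in\psi(z)\}$. Switch off each site that has a length below 2, and reduce the remaining lengths by one.

The resulting $\xi'$ has law $\mu_{p'_h}$. Every position of $V(\xi')$ lies in $V(\xi)$ together with both its neighbours, so $V(\xi')\subseteq U_m(\psi)$. Therefore $\phi_h(p'_h)\le1-\delta$.

**A sharp threshold** We claim that $\phi_h(\theta_h)<1/k$. If $p_h=0$, then $V(\xi)$ is empty and $\phi_h(\theta_h)=0$. So let $p_h>0$.

Switching on a site preserves $\mathcal G_h$, so $\phi_h$ is nondecreasing. At a pivotal site, the off state is outside $\mathcal G_h$ and at least one of the $(K-1)^2$ on states is inside. The event is invariant under cyclic shifts, so all sites are pivotal with the same probability. Differentiating the product measure and applying [5] gives, for $0<p<1$,

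$$\phi_h'(p)\ge K^{-2}\sum_i\Pr[i\text{ pivotal}]\ge cK^{-2}\min\{\phi_h(p),1-\phi_h(p)\}\ln N.$$

If $\phi_h(\theta_h)\ge1/k$, the minimum is at least $\min\{1/k,\delta\}$ throughout $[\theta_h,p'_h]$. For large $N$, the function $\phi_h$ would then increase by more than 1. This proves the claim.

**Covering the cycle** Give each site independently a colour $h$, with probability $\theta_h$. Draw uniform cuts in $\{1,\dots,K-1\}$. The sites of colour $h$ own a set $V(\xi^h)$, where $\xi^h$ has law $\mu_{\theta_h}$. These $k$ sets partition $\mathbb Z_Q$.

By the union bound, some outcome has $\xi^h\notin\mathcal G_h$ for all $h$. Then $V(\xi^h)+s_h\subseteq U_m(\psi_h)$ for suitable $s_h$ and $\psi_h\in\mathcal F_h$, which gives (7). ■

### 3.3 The lifted instance

**Proof of Theorem 2.** Let $\delta'=\min\{\delta/2,1/|M|\}$. For each column $j$ of $\mathcal I$, choose a rational distribution $\nu_j$ on $\mathcal A_j$ with marginals $x_{jm}$. Since $x$ is strict, we can fix $K$ and $N$ so that Lemma 3 holds with $\delta'$ for every row of $\mathcal I$.

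Represent the law of the $\nu_j$-pattern as the uniform law on a list $\Psi_j$, with the same length $n_1$ for all $j$. Apply Proposition 1 with $Q=NK$ and $\gamma=\delta'/(|J||M|n_1)$. Let its list have length $n_2$, and put $n=n_1n_2$.

The copies of column $j$ are the triples $(j,p,\psi)$, where $p$ is an entry of the list of points and $\psi$ is an entry of $\Psi_j$. For $R\in\mathcal R_m$, the set $\{(j,p_j,\psi_j):j\in R\}$ is a row in mode $m$ if there are $p\in X$ and shifts $s_j$ such that:

- each $p_j$ is near $p+s_j$;
- the sets $U_m(\psi_j)-s_j$ cover $\mathbb Z_Q$.

These rows can be listed in polynomial time.

Suppose that the formula is satisfiable. Use column $(j,p,\psi)$ in the modes of $\psi(\varphi(p))\in\mathcal A_j$. In a row as above, some $j$ has $\varphi(p)+s_j\in U_m(\psi_j)$. The value $\varphi(p_j)$ differs from this by at most one, so $m\in\psi_j(\varphi(p_j))$ and the row is covered. Since each $\psi(z)$ has law $\nu_j$, the cost is exactly $nf(x)$.

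Suppose instead that the formula is unsatisfiable. If the lift has no tolerable solution we are done, so fix one. Let $W_{jm\psi}$ be the set of points of the entries $p$ for which $(j,p,\psi)$ is unused in mode $m$. At least $(1-\delta')n_2$ entries are exceptional for none of these sets. Fix such an entry $p$. Set $z_{jm}=1$ if fewer than $\delta'n_1$ columns $(j,p,\cdot)$ are unused in mode $m$, and $z_{jm}=0$ otherwise.

The vector $z$ covers the rows of $\mathcal I$. Indeed, suppose that $z_{jm}=0$ for all $j$ in some $R\in\mathcal R_m$. Lemma 3 gives patterns $\psi_j$ and shifts $s_j$ satisfying (7), with $p\in W_{jm\psi_j}$. As $p$ is not exceptional, each $W_{jm\psi_j}$ contains a point $p_j$ near $p+s_j$. The corresponding unused columns form an uncovered row of the lift, a contradiction.

Since $\delta'|M|\le1$, some column $(j,p,\psi)$ is used in all the modes with $z_{jm}=1$. Thus $z$ is tolerable for $\mathcal I$. The columns with entry $p$ therefore cost at least $(1-\delta')n_1f^\circ(\mathcal I)$. Summing over the entries gives a total of at least $(1-\delta')^2nf^\circ(\mathcal I)\ge(1-\delta)nf^\circ(\mathcal I)$. ■

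### 3.4 Uniform mode instances

The lift has different rows in different modes. For cardinality constraints, arcs give hardness with identical modes as well.

**Corollary 2** *Fix integers $1\le a<q<ak$ and $\delta\in(0,1)$. Consider instances with $q$ modes, capacity $a$ and the same rows in all modes, each of size $k$. It is $\mathcal{NP}$-hard to distinguish feasible instances from those in which every cover has more than $(1-\delta)|J|$ columns.*

**Proof.** Take a multiple $Q$ of $qk$ with $Qa/q\ge Q/k+2$. Apply Proposition 1 with $\gamma=\delta/4$, and place $\lceil2k/\delta\rceil$ columns at each list entry. Distinct columns at points $p_0,\dots,p_{k-1}$ form a row if, for some $p\in X$, each $p_h$ is near $p+hQ/k$.

For a satisfiable formula, use a column at $p$ in mode $m\in\{0,\dots,q-1\}$ when $\varphi(p)\in[mQ/q,(m+a)Q/q)$. Each column serves exactly $a$ modes. Without its two ends, each interval still has at least $Q/k$ consecutive positions, so it contains one of the values $\varphi(p)+hQ/k$. Hence all rows are covered in all modes.

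For an unsatisfiable formula, take any set $S$ of at least $\delta|J|$ columns. At least a fraction $\delta/2$ of the entries have $k$ or more columns in $S$. Let $W$ be the set of their points. One of these entries is not exceptional, and it yields a row inside $S$. So the complement of $S$ is not a cover. ■

With $\delta\le1/q$, the second alternative excludes capacity $q-1$. With $a=1$ and $k=q+1$, the corollary shows that, for every $k\ge3$, it is $\mathcal{NP}$-hard to colour a rainbow $(k-1)$-colourable $k$-uniform hypergraph with any fixed number of colours. This proves the conjecture of [6], and removes the hypothesis from its strong form in [7].

## 4 A rounding algorithm

The algorithm tries all thresholds on several fractional solutions. Rounding columns according to their type and fractional value follows the idea of [18]. Avoiding values that lie exactly on a threshold is a device used in [8].

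**Lemma 4** *Let $M$ be fixed. For a feasible instance, one can compute in polynomial time fractional solutions $x'$ and $x''$, of cost at most $f^*$, such that $x'_{jm}=x''_{jm}$ only if this value is 0 or 1.*

**Proof.** Let $n_0=|J||M|$. For each coordinate $e$, solve the continuous relaxation with $x_e=0$ and with $x_e=1$, and keep the cheaper solution $x^e$. An optimal feasible solution satisfies one of the two conditions, so $x^e$ exists and $f(x^e)\le f^*$. Any coordinate on which all the $x^e$ agree is 0 or 1.

Start with $x'=x''$ equal to one of these vectors. Suppose that $x'$ and $x''$ agree on a coordinate where some $x^e$ differs from them. Replace $x''$ by $(1-\lambda)x''+\lambda x^e$, with $\lambda\in\{1/n_0,\dots,1\}$. Each coordinate on which they already differ becomes equal for at most one $\lambda$, so some choice preserves all differences. The process ends within $n_0$ steps, with numbers of polynomial length. ■

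**The procedure** Take $L=\lceil(1+1/\varepsilon)n_0\rceil$ equally spaced points $x^1,\dots,x^L$ from $x'$ to $x''$. A *threshold vector* has an entry $\theta_{tm}$ for each type $t$ and mode $m$. It rounds $x^i$ by selecting the pairs with $x^i_{jm}>\theta_{t(j)m}$, where $t(j)$ is the type of column $j$.

Since the template is fixed, each $x^i$ has polynomially many different roundings. The procedure lists them and returns the cheapest tolerable one.

**Proof of Theorem 1(b).** Let $k\ge1$ bound the size of the shapes, and take an integer $C>k|M|$. For the analysis only, build an auxiliary instance of the template. It has $C$ copies of each pair $(j,i)$, with type $t(j)$ and fractional values $x^i_j$. Its rows in mode $m$ are all the sets of columns that have an allowed shape and whose values sum to more than 1 or include a 1.

These values form a strict solution of cost at most $CLf^*$. By hypothesis, the auxiliary instance has a tolerable solution. Let $z$ be a cheapest one, so that $f(z)\le\Gamma CLf^*$ if $\Gamma<\infty$.

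Call $(j,i)$ *deficient* in mode $m$ if $z$ leaves at least $k$ of its copies unused in that mode. Let $\theta_{tm}$ be the largest $x^i_{jm}$ over the pairs of type $t$ deficient in mode $m$, or $-1$ if there are none. Let $y^i$ be the resulting rounding of $x^i$.

If $y^i_{jm}=1$, then $(j,i)$ is not deficient in mode $m$. Since $C>k|M|$, some copy of $(j,i)$ is used in all such modes. Hence $y^i$ respects every $\mathcal B_j$. Moreover,

$$(C-k)\sum_if(y^i)\le f(z).$$

Suppose that $y^i$ leaves a row $R\in\mathcal R_m$ uncovered, so that $x^i_{jm}\le\theta_{t(j)m}$ for all $j\in R$. The deficient pairs attaining these thresholds supply $|R|$ distinct columns, unused in mode $m$, with the types of $R$ and the values $\theta_{t(j)m}$. They cannot form a row of the auxiliary instance. So these values sum to at most 1, and none equals 1.

By (1b), it follows that $x^i_{jm}=\theta_{t(j)m}$ for all $j\in R$, and that one of these values lies strictly between 0 and 1. By Lemma 4, that coordinate is not constant on the segment, so it equals its threshold for at most one $i$.

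Consequently, at least $L-n_0>0$ of the vectors $y^i$ are tolerable, and the procedure returns a solution. If $\Gamma<\infty$, its cost is at most

$$\frac{C}{C-k}\cdot\frac{L}{L-n_0}\,\Gamma f^*\le\frac{C}{C-k}\,(1+\varepsilon)\,\Gamma f^*.$$

The procedure does not depend on $C$, so we may let $C\to\infty$. ■

## 5 Conclusion

We have extended the $\mathcal{NP}$-completeness of feasibility for the *MM-SCP* to a classification of all fixed templates. Unless $\mathcal P=\mathcal{NP}$, strict fractional solutions determine both which relaxations of the column constraints are tractable and the approximation threshold. Threshold rounding comes arbitrarily close to that threshold. For cardinality constraints, the boundary is the explicit inequality (2).

The constants in the reduction are very large. The hardness results do not address row sizes or numbers of modes that grow with the instance, and we give no method to compute $\Gamma$ for a general template.
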